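# WORST-CASE GRADIENTS UNDER VARIANCE VARIATION: THE LIPSCHITZ PHASE DIAGRAM OF RANDOM TANH RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory describes the gradient of a random network at an input chosen before the weights are drawn. We ask whether its phase diagram for tanh residual networks with decaying variances holds at all inputs simultaneously. We find the order of the logarithm of the Lipschitz constant in every phase, with constants independent of width and without a gradient independence assumption. If the variance of the branch biases decays more slowly than that of the outer weights, the mean field rate holds at every input in a ball. Otherwise the exponent doubles: any ball of fixed radius contains inputs that never saturate, and a typical gradient of $\exp(\Theta(L^{\gamma}))$ hides a worst case of $\exp(\Theta(L^{2\gamma}))$. The transition is discontinuous, and it occurs exactly where mean field theory begins to preserve angles between inputs. In particular, the standard tanh resnet, known for its $\exp(\Theta(\sqrt L))$ gradients, has Lipschitz constant $\exp(\Theta(L))$, however large its bias variance.

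## 1 Introduction

Yang and Schoenholz (2017) found that gradients in a random tanh resnet grow only like $\exp(\Theta(\sqrt L))$. The cause is saturation: the activation vector performs a random walk, and as it lengthens, fewer neurons pass a gradient. The paper *Deep Mean Field Theory* (hereafter DMFT) introduced *variance variation* (VV), in which initialization variances decay as powers of the layer index. It derived stretched exponential, polynomial and bounded phases for the gradient.

A random walk can stay near the origin, at an exponential cost in probability. A deep network also has exponentially many distinguishable inputs with which to pay that cost. So does VV control gradient explosion at every input, or only at most of them?

We answer this for all the tanh phases of DMFT. The answer depends on a single comparison between two decay exponents.

## 2 Saturation: A Control Perspective

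This section is heuristic, and the proofs do not rely on it.

Suppose the preactivations have size $R\gg1$. In the same units, let a block add weight noise of variance $\nu^2$ and bias noise of variance $\alpha^2$. Then $R$ grows by about $(\nu^2+\alpha^2)/2R$ per layer.

Choosing the input after seeing the network amounts to selecting among trajectories. All trajectories receive the same biases, so only the weight noise can be exploited. We will find that selection produces an inward speed of $\nu^2/R$ times a logarithmic factor. If $\alpha/\nu$ grows like a power of depth, the biases win and every input saturates. If $\alpha/\nu$ is bounded, the logarithm wins at a large enough constant $R$, and some inputs never get further out.

## 3 Background

Zhang et al. (2019) and Marion et al. (2022) rigorously control gradients of scaled residual networks at prescribed inputs. We use their forward-mode martingale approach. The sharpest results we know that are uniform in the input are those of Dirksen et al. (2025). They determine the Lipschitz constants of wide bias-free feedforward ReLU networks up to a constant factor. There the Euclidean worst case exceeds the typical case by a factor of order $\sqrt{\log L}$. For the networks studied here, we know of no earlier bounds beyond the gradient at one input and the product of the layer norms.

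Exceptional trajectories are familiar for smooth stochastic flows in fixed dimension, where some points escape at linear speed (Cranston et al., 1999; Dolgopyat et al., 2002). Van Bargen et al. (2011) give exponential upper bounds on the supremum of the derivative of such flows. Our problem requires estimates that are uniform in dimension and sharp as the nonlinearity approaches a step function.

We borrow three further ideas. Union bounds over sparse changes of gates appear in Allen-Zhu et al. (2019). Measures of finite energy are transported by random flows in Dolgopyat et al. (2001). Our dyadic comparison of trajectories is in the spirit of Davie (2007).

## 4 Preliminaries

**Notations and Settings.** On $\mathbb R^N$ we use $x\cdot y=\frac1N\sum_i x_iy_i$ and $\|x\|^2=x\cdot x$. Matrices carry the operator norm. With $\phi=\tanh$, the network is

$$x_l=x_{l-1}+V_l\phi(h_l)+A_l,\qquad h_l=W_lx_{l-1}+B_l .$$

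The entries of $V_l,W_l\in\mathbb R^{N\times N}$ and $A_l,B_l\in\mathbb R^N$ are independent centered Gaussians, with variances $v_l^2/N$, $w_l^2/N$, $a_l^2$ and $b_l^2$. Here $v_l^2=\sigma_v^2l^{-\beta_v}$, and likewise for $w,a,b$. We assume $\sigma_v,\sigma_w,\sigma_a>0$ and all $\beta_\bullet\ge0$. Put

$$\nu_l=v_lw_l,\qquad p_l=\sum_{k\le l}(v_k^2+a_k^2),\qquad q_l=w_l^2p_l,$$
$$\mathcal U=\min(\beta_v,\beta_a),\qquad \mathcal V=\beta_v+\beta_w,\qquad \mathcal W=1-\beta_w+\mathcal U-2\beta_v .$$

As in DMFT, we assume $q_l\to\infty$. Equivalently, $\mathcal U+\beta_w<1$ or $(\mathcal U,\beta_w)=(1,0)$.

**Definition 4.1.** Fix $\eta\in(0,1]$ and a deterministic $x_*$ with $\|x_*\|\le1$. Let $\mathcal B$ be the closed ball of radius $\eta$ about $x_*$. Define

$$J_l(x_0)=\frac{\partial x_l}{\partial x_0},\qquad \Lambda_l=\sup_{x\in\mathcal B}\|J_l(x)\|,\qquad G_L=\sum_{l\le L}\frac{\nu_l^2}{\sqrt{q_l}},\qquad H_L=\sum_{l\le L}\nu_l^2 .$$

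Thus $\Lambda_L$ is the Lipschitz constant on $\mathcal B$. The sum $G_L$ has the order of the mean field log-gradient in DMFT's Theorem C.6.

**Widths and constants.** We assume $N\ge\log^2L$. When $\beta_a\ge\beta_v$, we assume $N\ge L^{\mathcal V}\log^2L$; in that case $\mathcal V\le1$. There is no upper limit on $N$. "With high probability" (w.h.p.) means with probability tending to 1 as $L\to\infty$, uniformly in $N$ and $x_*$. Positive constants $c,C$ may depend on the $\sigma_\bullet$, the $\beta_\bullet$ and $\eta$, but not on $N$, $L$ or $x_*$.

## 5 Overview of Results and Techniques

Theorems A.1, A.4 and A.7 give the following orders w.h.p. Each entry is both an upper and a lower bound.

| Phase | $\log\Vert J_L(x_*)\Vert$ | $\log\Lambda_L$ |
|---|---|---|
| $\beta_a\ge\beta_v$, $\beta_v<1$ | $L^{\mathcal W/2}$ | $L^{\mathcal W}$ |
| $\beta_a\ge\beta_v=1$ | $\sqrt{\log L}$ | $\log L$ |
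| $\beta_a<\beta_v$, $\mathcal W>0$ | $L^{\mathcal W/2}$ | $L^{\mathcal W/2}$ |
| $\beta_a<\beta_v$, $\mathcal W=0$ | $\log L$ | $\log L$ |
| $\beta_a<\beta_v$, $\mathcal W<0$ | $1$ | $1$ |

The middle column agrees with DMFT. The last column is our main result.

For example, take $\beta_w=0$ and $\beta_v=3/4$. For $\beta_a<1/2$, the network is Lipschitz on $\mathcal B$ uniformly in depth and width, even though $\sum_l\nu_l^2=\infty$. As $\beta_a$ increases from $1/2$ toward $3/4$, the exponent of $\log\Lambda_L$ rises from 0 toward $1/8$. At $\beta_a=3/4$ it jumps to $1/4$.

**Expressivity vs Stability.** By DMFT's Theorem C.7, the mean field cosine between two inputs tends to 1 exactly when $\beta_a<\beta_v$. So every schedule in this family that keeps inputs at a positive angle has the doubled exponent.

**Techniques.** For the upper bound, we show that no input can steer its weight noise beyond the diffusive scale by more than logarithmic factors. For the lower bound, we reweight a population of inputs at each layer. The reweighting uses $\psi(h)=h/(1+h^2)$. This function correlates with $\tanh h$ at order $\log R/R$, but at two inputs a fixed angle apart it correlates with itself only at order $1/R^2$. It therefore pushes the population inward without concentrating it on nearly parallel trajectories.

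**Discussion.** DMFT's gradient ratio corresponds to $\operatorname{tr}(J_L^TJ_L)/N$, which lies between $\|J_L\|^2/N$ and $\|J_L\|^2$. Our upper bounds thus apply to it at every admissible width, and the doubling applies whenever $\log N=o(H_L)$. The results are asymptotic. The lower bound's constant deteriorates rapidly as $\sigma_a/\sigma_v$ grows or $\eta$ shrinks, and we make no claim about practical depths.

## 6 Conclusion

The mean field phase diagram of tanh resnets holds uniformly over inputs if and only if $\beta_a<\beta_v$. In the remaining phases, the worst-case log-gradient has the order of the square of the typical one.

**Open Problems.** We do not know whether the exceptional inputs can be found efficiently. Width variation, ReLU blocks and low-dimensional input sets also remain to be treated.

## References

Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

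Anonymous (DMFT). Deep mean field theory: layerwise variance and width variation as methods to control gradient explosion. Manuscript under double-blind review.

H. van Bargen, M. Scheutzow and S. Wasserroth. Exponential growth rate for derivatives of stochastic flows. arXiv:1103.2979, 2011.

M. Cranston, M. Scheutzow and D. Steinsaltz. Linear expansion of isotropic Brownian flows. *Electron. Commun. Probab.* 4, 1999.

A. M. Davie. Uniqueness of solutions of stochastic differential equations. *IMRN*, 2007.

S. Dirksen, P. Finke, P. Geuchen, D. Stöger and F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025, revised version.

D. Dolgopyat, V. Kaloshin and L. Koralov. Sample path properties of the stochastic flows. arXiv:math/0111011, 2001.

D. Dolgopyat, V. Kaloshin and L. Koralov. Hausdorff dimension in stochastic dispersion. arXiv:math/0205032, 2002.

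F. Guerra and F. L. Toninelli. Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model. *J. Math. Phys.* 43, 2002.

P. Marion, A. Fermanian, G. Biau and J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

G. Yang and S. S. Schoenholz. Mean field residual networks: on the edge of chaos. NeurIPS, 2017.

H. Zhang, D. Yu, M. Yi, W. Chen and T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. arXiv:1903.07120, 2019.

# Appendices

## A Main Theorems

Throughout, $L$ is large, $s=N/4$, and $Z$ is a standard Gaussian vector. For two vectors, define their area and the sine of their angle by

$$D(x,y)=\|x\|\operatorname{dist}(y,\mathbb Rx),\qquad \theta(x,y)=\frac{D(x,y)}{\|x\|\|y\|}.$$

A ball or sphere of radius $r$ has a $\delta$-net of size at most $(1+2r/\delta)^N$.

Put $S_l=\sum_{k\le l}A_k$. Let $\Omega$ be the event that, for all indices up to $L$:

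- $\|V_l\|\le3v_l$ and $\|W_l\|\le3w_l$;
- $\|S_k-S_j\|$ is within a factor 2 of $(\sum_{j<i\le k}a_i^2)^{1/2}$.

Standard Gaussian bounds give $P(\Omega)\ge1-CL^2e^{-cN}$. On $\Omega$, each block is $C$-Lipschitz, and orbits from $\mathcal B$ satisfy $\|x_l\|\le Cl$ for $l\geq1$.

### A.1 A Fixed Input

**Theorem A.1.** *W.h.p., $\log\|J_L(x_*)\|=\Theta(G_L)$.*

*Proof.* Let $\mathcal E$ be the intersection of $\Omega$ with the event of Lemma B.5. For a unit vector $u$ and a small constant $t$, iterating Lemma B.4 gives $E[\|J_Lu\|^{tN};\mathcal E]\le e^{CNG_L}$. Markov's inequality and a $\frac12$-net give the upper bound.

For the lower bound, fix orthonormal $u,u'$ and put $D_l=D(J_lu,J_lu')\le\|J_l\|^2$. Condition on the first $l-1$ layers. The plane spanned by $J_{l-1}u$ and $J_{l-1}u'$ contains a unit vector $z\perp x_{l-1}$, and $W_lz$ is independent of $h_l$. Let $X$ count the neurons with $|h_{l,i}|\le1$ and $|(W_lz)_i|\ge w_l$. If $\|x_{l-1}\|^2\le Cp_l$, then $X$ is binomial with mean at least $cN/\sqrt{q_l}$.

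Given $W_l,B_l$, choose an orthonormal basis of the plane whose two increments under layer $l$ are uncorrelated. The larger of their coordinate variances is at least that for $z$, hence at least $c\nu_l^2X/N$. Lemma B.2 gives

$$E[(D_l/D_{l-1})^{-s}\mid\text{past}]\le Ee^{-c\nu_l^2X}\le e^{-cN\nu_l^2/\sqrt{q_l}}.$$

So $E[D_L^{-s};\mathcal E]\le e^{-cNG_L}$, and Markov's inequality finishes the proof. □

### A.2 Upper Bounds for All Inputs

**Proposition A.2.** *Suppose $\mathcal V>0$. There are constants $m_0,K$ with the following property. Let $m_0\le m<n\le L$ and $4\le t\le1/(7\nu_m)$. Given deterministic $\rho_k\ge0$, put $\Gamma=\sum_{m<k\le n}\nu_k^2/(1+\rho_k)$. On $\Omega$, outside an event of probability at most $n^{-N}$, every orbit from $\mathcal B$ with $w_k\|x_{k-1}\|\ge\rho_k$ for $m<k\le n$ satisfies*

$$\log\|\partial x_n/\partial x_m\|\le K\left(t\Gamma+t^{-1}\log n\right)+3/n .$$

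*Proof.* Put $T=K(t\Gamma+t^{-1}\log n)$ and $\delta=e^{-T}n^{-4}$. Start orbits $y$ at time $m$ from a $\delta^2$-net of the ball of radius $n^2$.

A *pattern* selects at most $N/n^2$ neurons in each layer and assigns each a value in $\{0,1\}$. There are at most $(2en^2)^{N/n}\le e^{CN}$ patterns. Given $y$ and a pattern, let $\Delta_k$ be $\operatorname{diag}\phi'(W_ky_{k-1}+B_k)$, overwritten by the assigned values.

Fix also $j<j'$ and a vector $u$ in a $1/n$-net of the unit sphere. Consider the event that $\Omega$ holds, that $w_k\|y_{k-1}\|\ge\rho_k-\frac12$ for $j<k\le j'$, and that $\prod_{j<k\le j'}(I+V_k\Delta_kW_k)$ stretches $u$ by more than $e^T$. By Lemma B.4 its probability is at most $\exp(N(-tT+Ct^2\Gamma+C))$.

There are at most $\exp(N(2T+C\log n))$ choices in all, and $(t-2)T\ge\frac K2(t^2\Gamma+\log n)$. For large $K$, none of these events occurs, except with probability $n^{-N}$. All the products in question then have norm at most $e^{T+2/n}$. Each product is affine in each overwritten entry, so the same bound holds for assigned values in $[0,1]$.

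Now let $x$ be an orbit as in the statement, and choose $y$ with $\|x_m-y_m\|\le\delta^2$. Suppose inductively that $\|x_j-y_j\|\le\delta$ for $m\le j<k$. Then $y$ satisfies the required norm bounds through layer $k$. In each of these layers, the preactivations of $x$ and $y$ differ by at most $Cn\delta$ outside a set of at most $N/n^2$ neurons.

Evaluate $\phi'$ coordinatewise anywhere between the two preactivations. The resulting diagonal matrices are within $Cn\delta$ of matrices $\Delta_k$ as above. Expanding in these errors bounds the corresponding product by

$$e^{T+2/n}\left(1+Cn\delta e^{T+2/n}\right)^n\le e^{T+3/n}.$$

The coordinatewise mean value theorem gives $\|x_k-y_k\|\le e^{T+3/n}\delta^2\le\delta$, which closes the induction. Evaluating $\phi'$ at the preactivations of $x$ gives the claim. □

**Theorem A.3 (every input saturates).** *Suppose $\beta_a<\min(\beta_v,1)$. There is $\kappa>0$ such that, w.h.p., every orbit from $\mathcal B$ satisfies $\|x_l-S_l\|\le Cl^{-\kappa}\|S_l\|$ for $1\le l\le L$.*

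*Proof.* Work on $\Omega$, in a block of layers $(m,n]$ with $n=\min(2m,L)$ and $m$ above a large constant. Write $v=v_m$, $w=w_m$, $a=a_n$ and $\ell=\log n$. Both $vw$ and $v/a$ decay polynomially in $m$. Put $M_{j,k}=x_k-x_j-(S_k-S_j)$. We show that, outside probability $n^{-N}$, all orbits from $\mathcal B$ satisfy

$$\|M_{j,k}\|\le K'v\ell^4\sqrt{k-j}\qquad(m\le j<k\le n).\tag{1}$$

**Step 1: two trajectories.** Fix $r\in[a/32,n]$. Modify the network by replacing $\phi(W_kx+B_k)$ with

$$g_k(x)=\min(1,\|x\|/r)\,\phi(W_kx+B_k).$$

The modified blocks are still $C$-Lipschitz. Suppose $0<\|x-y\|\le2\rho$. Let $X$ be one coordinate of $g_k(x)-g_k(y)$, and let $z$ be the same coordinate of $W_k(x-y)$, scaled to unit variance. Then

$$|X|\le2,\qquad |X|\le2\rho(w+1/r)(1+|z|),\qquad E|X|e^{z^2/4}\le C\rho/r .$$

To see the last bound, note that the two cutoff factors differ by at most $2\rho/r$. If $\|x\|\le4\rho$, the factor at $x$ is at most $4\rho/r$. Otherwise, integrate $\phi'$ along the segment from $x$ to $y$. Lemma B.3 gives $C\rho/\|x\|$, which is multiplied by a factor of at most $\|x\|/r$.

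Let $\zeta=K\ell^2/\rho$, with $K$ a large constant. For large $m$ we have $\zeta^2v^2X^2/2\le(1+z^2)/4$. So for any unit vector $u$,

$$E\exp\big(N\zeta\,u\cdot V_k(g_k(x)-g_k(y))\big)=\big(Ee^{\zeta^2v_k^2X^2/2}\big)^N\le e^{CN\zeta^2v^2\rho/r}.\tag{2}$$

Define

$$\lambda=v^2\ell^4/r,\qquad \omega=\lambda/(2\ell),\qquad \rho_i=\lambda2^i(1+1/\ell)^i\quad(2^i\le2n).$$

Note that $\rho_i\le C\lambda2^i$. A *net orbit* is an orbit of the modified network started, at any time in the block, from an $\omega$-net of the ball of radius $n^2$. There are at most $e^{CN\ell}$ net orbits.

Suppose two net orbits are within $\rho=\rho_i+\omega$ at time $j$. Follow them for at most $2^i$ steps, stopping if their distance exceeds $2\rho$. The bounds (2) multiply to at most $e^{CNK^2}$. By the maximal inequality, their difference moves by $\rho/(2\ell)$ in direction $u$ with probability at most $e^{-NK\ell/2+CNK^2}$. A union bound, including a $\frac12$-net of directions, gives:

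(i) Net orbits within $\rho_i+\omega$ of each other remain within $(1+1/\ell)(\rho_i+\omega)$ for $2^i$ steps.

Since $\|g_k\|\le1$, a subgaussian bound and the same union also give:

(ii) Every net orbit satisfies $\|M_{j,k}\|\le Kv\sqrt{(k-j)\ell}$.

We may require both statements for all $r=a\sqrt t/32$, $t=1,\dots,n$, with total failure probability at most $n^{-N}$.

**Step 2: segments away from the origin.** Consider a true orbit segment whose steps all start at norm at least $r$. It also follows the modified network. Start a net orbit within $\omega$ of it, at any time. We claim that the two stay within $\rho_i$ for $2^i$ steps, or until the segment ends.

For $i=0$ this follows from $C\omega\le\lambda$. To pass from $i$ to $i+1$, start a second net orbit after $2^i$ steps. By induction and (i), the error in the second half is at most

$$\rho_i+(1+1/\ell)(\rho_i+\omega)\le\rho_{i+1}.$$

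Together with (ii), this shows that such a segment of length at most $t$ satisfies

$$\|M_{j,k}\|\le C\ell^4\left(tv^2/r+v\sqrt t\right).\tag{3}$$

**Step 3: passing near the origin.** We prove (1) by induction on $t=k-j$. For $t\le100$, use $\|M_{j,k}\|\le3vt$. For larger $t$, induction and $\Omega$ give

$$\|x_i-x_{i'}\|\ge(a/2-K'v\ell^4)\sqrt{|i-i'|}\ge\tfrac a4\sqrt{|i-i'|}\qquad(j\le i,i'<k).$$

If $i_0$ minimizes $\|x_i\|$ in this range, then $\|x_i\|\ge\frac a8\sqrt{|i-i_0|}$. The steps starting at times with $|i-i_0|\le t/10$ form a segment of length at most $t/4$. By induction they contribute at most $\frac12K'v\ell^4\sqrt t$.

The other steps form at most two segments, to which (3) applies with $r=a\sqrt t/32$. They contribute at most $Cv\ell^4\sqrt t$, with $C$ independent of $K'$. Taking $K'$ large proves (1).

Finally, sum (1) over dyadic blocks. The initial layers contribute a constant, and the failure probabilities sum to $o(1)$. With $\kappa=\frac14\min(\beta_v-\beta_a,1-\beta_a)$, we obtain $\|x_l-S_l\|\le Cl^{(1-\beta_a)/2-\kappa}$. On $\Omega$ we have $\|S_l\|\ge cl^{(1-\beta_a)/2}$. □

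**Theorem A.4.** *W.h.p., $\log\Lambda_L\le CG_L$ if $\beta_a<\beta_v$, and $\log\Lambda_L\le CH_L$ if $\beta_a\ge\beta_v$.*

*Proof.* Any fixed number of initial layers contributes a constant.

Suppose $\beta_a\ge\beta_v$. If $\mathcal V=0$, multiply the Lipschitz constants of the blocks. Otherwise apply Proposition A.2 with constant $m$, $n=L$, $t=4$ and $\rho_k=0$, and use $H_L\ge c\log L$.

Suppose $\beta_a<\beta_v$. If $\beta_a<1$, Theorem A.3 permits $\rho_k=c\sqrt{q_k}$ for all large $k$. If $\beta_a=1$, then $\mathcal W<0$, and we take $\rho_k=0$.

For $\mathcal W\ge0$, use $n=L$ and $t=4$ again, noting that $G_L\ge c\log L$. For $\mathcal W<0$, use dyadic blocks, on which $\Gamma\le Cm^{\mathcal W/2}$. Take $t=m^\gamma$ with $0<\gamma<\frac12\min(\mathcal V,|\mathcal W|)$. The resulting bounds are summable over the blocks. □

### A.3 Inputs That Never Saturate

Assume $\beta_a\ge\beta_v$. A *shell* is a set $\{R\le\|x\|\le2R\}$. The *energy* of a probability measure is the scale-invariant quantity

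$$I(\mu)=\iint\theta(x,y)^{-s}\,d\mu(x)\,d\mu(y).$$

Multiplying activations by $w_l$ turns block $l$ into

$$F(x)=x+V\phi(h(x))+A,\qquad h(x)=Wx+B.$$

Here $W,V,A$ have entry variances $1/N$, $\nu^2/N$ and $\alpha^2$. We have $\nu=\nu_l\le C$ and, because $\beta_a\ge\beta_v$, also $\alpha\le C\nu$.

**Proposition A.5.** *There are positive constants $c_1,C_1,\theta_1$ and $R_1\ge2$ with the following property. Let $0<\theta_*\le\theta_1/2$, and let $R_2$ be sufficiently large in terms of $\theta_*$. Let $\mu$ live on the shell of inner radius $R\in[R_1,4R_2]$, with $I(\mu)\le\theta_*^{-s}$. Call $x$ good if*

$$\begin{aligned}
&c_1\nu^2\le\|F(x)\|^2-\|x\|^2\le C_1\nu^2&&\text{when }R<R_2,\\
&\|x\|/2\le\|F(x)\|\le\|x\|&&\text{when }R\ge R_2.
\end{aligned}$$

*With probability at least $1-C'e^{-c'N\nu^2}$, there is a probability measure $\mu'\ll\mu$ on good points whose image under $F$ lives on a shell and has energy at most $\theta_*^{-s}$. Only $c',C'$ depend on $R_2$.*

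*Proof.* We take $R_1$ large enough that good points satisfy $\|F(x)\|\le2\|x\|$. Put $Q=N\nu^2/R^2$. We may assume $Q$ exceeds a large constant, since otherwise the claim is vacuous for large $C'$.

Set $\epsilon=0$ if $R<R_2$, and $\epsilon=K/\log R$ otherwise. The constant $K$ is chosen in Step 1. Enlarging $R_2$ then makes $\epsilon$ as small as needed. With $\hat x=x/\|x\|$ and $\psi(t)=t/(1+t^2)$, define

$$Y(x)=-\epsilon N\,\hat x\cdot V\psi(h(x)).$$

Given $W,B$, this is a centered Gaussian field with covariance

$$\Sigma(x,y)=\epsilon^2\nu^2(\hat x\cdot\hat y)\sum_i\psi(h_i(x))\psi(h_i(y)).$$

Put $f(x)=\exp(Y(x)-\frac12\Sigma(x,x))$. Weighting by $f(x)$ preserves the law of $W,B$ and all conditional covariances. It shifts the conditional mean of $F(y)$ by

$$-\epsilon\nu^2\big(\psi(h(x))\cdot\phi(h(y))\big)\hat x.\tag{4}$$

**Step 1: points that are not good carry little weight.** Under the weight $f(x)$, we have $F(x)=x-u\hat x+\varsigma Z$, where

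$$u=\epsilon\nu^2\,\psi(h)\cdot\phi(h)\in[0,1],\qquad \varsigma^2=\nu^2\|\phi(h)\|^2+\alpha^2 .$$

Hence

$$\|F(x)\|^2=(\|x\|-u)^2+2\varsigma(\|x\|-u)\,\hat x\cdot Z+\varsigma^2\|Z\|^2 .$$

Outside probability $Ce^{-cN}$, the last term lies in $[2c_1\nu^2,C_1\nu^2/2]$ for suitable $c_1,C_1$. Outside probability $2e^{-cQ}$, the middle term is at most $c_1\nu^2$ in absolute value. This settles the case $\epsilon=0$.

If $\epsilon>0$, Lemma B.6(a) and Chernoff's bound give $u\ge cK\nu^2/R$ outside probability $e^{-cN\log R/R}$. Since $(\|x\|-u)^2\le\|x\|^2-uR$, a large enough $K$ makes $x$ good. In both cases,

$$E[f(x);\ x\text{ not good}]\le Ce^{-c_2Q}.\tag{5}$$

**Step 2: nearly parallel pairs still separate.** Fix $x,y$ with $\theta=\theta(x,y)>0$. Put $d=1+R\theta$, $h=h(x)$ and $h'=h(y)$. Condition on $W,B$, and weight by the probability density $f(x)f(y)e^{-\Sigma(x,y)}$.

By (4), the means $\bar x,\bar y$ of $F(x),F(y)$ are obtained from $x,y$ by a $2\times2$ matrix. Its entries differ from those of the identity by at most

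$$m=\frac{\epsilon\nu^2}{RN}\sum_i\big(|\psi(h_i)|+|\psi(h_i')|\big)\le\frac18 .$$

Its determinant is at least $1-2m\ge e^{-4m}$. Thus $D(\bar x,\bar y)\ge e^{-4m}D(x,y)$, and also $\|\bar x\|\ge R/2$.

The residual variance in Lemma B.2 satisfies $\varsigma^2\ge\nu^2\min_\kappa\|\phi(h')-\kappa\phi(h)\|^2$. Group the neurons into disjoint pairs $(i,j)$, and minimize separately on each pair. If $|h_j|\ge1$, the pair's minimal sum of squares is at least

$$c\big(\phi(h_i')-\kappa_j\phi(h_i)\big)^2,\qquad \kappa_j=\phi(h_j')/\phi(h_j).$$

Conditioning on neuron $j$ and using Lemma B.6(c), we get $\varsigma^2\ge c\nu^2(R\theta/d)^2X/N$. Here $X$ is binomial with mean at least $cNd/R$. Since $D(x,y)\le4R^2\theta$, Lemma B.2 yields

$$E\big[f(x)f(y)D(F(x),F(y))^{-s}\mid W,B\big]\le D(x,y)^{-s}\,e^{\Sigma(x,y)+Nm-c\nu^2X/d^2}.$$

Each of the three terms in the exponent is a sum of independent bounded variables. Lemma B.6 and the binomial moment generating function give

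$$\log Ee^{j\Sigma(x,y)}\le C\epsilon^2QR/d\qquad(j=2,3),\tag{6}$$

$$\log Ee^{3Nm}\le CQ\epsilon\log R\le CQ,\qquad \log Ee^{-3c\nu^2X/d^2}\le-cQR/d .$$

For good $x,y$, the product of the norms grows by a factor of at most $1+C_1\nu^2/R^2$. For small $\epsilon$, Hölder's inequality therefore gives

$$E\big[f(x)f(y)\theta(F(x),F(y))^{-s};\ x,y\text{ good}\big]\le\theta^{-s}e^{Q(C_3-c_3R/d)}.\tag{7}$$

We have $R/d\ge\frac12\min(R,1/\theta)$. Choose $\theta_1$ small and $R_1$ large so that the exponent is at most $-2Q$ whenever $\theta\le\theta_1$. Enlarge $R_1$ so that also $e^{(C_3+2)Q}\le2^s$. Integrating (7) against $\mu\otimes\mu$ then gives at most

$$e^{-2Q}\theta_*^{-s}+e^{C_3Q}\theta_1^{-s}\le2e^{-2Q}\theta_*^{-s}.\tag{8}$$

**Step 3: enough weight survives.** Put $\delta=\min(c_2,1)/10$. The energy bound shows that pairs with $\theta<\theta_*/2$ have mass at most $2^{-s}$. For large $R_2$, (6) gives

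$$E\iint e^{2\Sigma}\,d\mu\,d\mu\le e^{C\epsilon^2Q/\theta_*}+2^{-s}e^{C\epsilon^2QR}\le2e^{\delta Q}.$$

So the double integral is at most $e^{2\delta Q}$ outside probability $2e^{-\delta Q}$. Apply Lemma B.7 given $W,B$, using $\Sigma(x,x)\le N\nu^2$. It gives $\int f\,d\mu\ge e^{-2\delta Q}$, outside a further probability $\exp(-\delta^2N\nu^2/(2R^4))$.

By (5), points that are not good carry weight at most $e^{-c_2Q/2}$, outside probability $Ce^{-c_2Q/2}$. Good points map into $\{R/2\le\|x\|\le4R\}$, a union of three shells. One of these therefore receives weight at least $e^{-3\delta Q}$. Let $\mu'$ be $f\mu$ restricted to the corresponding good points and normalized.

By (8) and Markov's inequality, outside probability $2e^{-Q}$ its image has energy at most $e^{6\delta Q}e^{-Q}\theta_*^{-s}\le\theta_*^{-s}$. Since $R\le4R_2$, all the failure probabilities have the stated form. □

**Theorem A.6.** *Suppose $\beta_a\ge\beta_v$. There are constants $l_1,R_2$ such that, w.h.p., some input in $\mathcal B$ satisfies $2\le w_{l+1}\|x_l\|\le4R_2$ for all $l_1\le l\le L$.*

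*Proof.* In this phase $\beta_w\le1$, and both $p_{l+1}-p_l$ and $\beta_wp_l/l$ are at most $Cv_{l+1}^2$. Choose $c_4$ small, and no larger than the lower constant in Lemma B.5. For any $R_2$, the sequence

$$m_l=\min\big(c_4p_l,\ R_2^2/(4w_l^2)\big)$$

then satisfies $m_{l+1}-m_l\le c_1v_{l+1}^2$. Indeed, when the second term attains the minimum, the increment is at most $\beta_wm_l/l\le c_4\beta_wp_l/l$. Choose $l_1$ so that $c_4q_l\ge2R_1^2$ for $l\ge l_1$.

Let $\mu_0$ be uniform on $\mathcal B$. Its density is at most $C^N$ times the standard Gaussian density, so Lemma B.1 gives $\iint D^{-s}d\mu_0\,d\mu_0\le C^N$. By Lemma B.2 and Markov's inequality, such a bound also holds w.h.p. for its image at layer $l_1$.

By Lemma B.5, w.h.p. at least half the mass has $c_4p_{l_1}\le\|x_{l_1}\|^2\le Cp_{l_1}$. Restrict this part to a shell of mass at least $c$, and normalize. The resulting measure has energy at most $\theta_*^{-s}$, for some constant $\theta_*\le\theta_1/2$.

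Now choose $R_2\ge3R_1$ large enough for Proposition A.5, and so that this measure satisfies

$$\sqrt{m_l}\le\|x_l\|\le4R_2/w_{l+1}\quad\text{almost everywhere}\tag{9}$$

at $l=l_1$. Apply the proposition successively, taking $R$ to be the essential infimum of $w_{l+1}\|x_l\|$. Since $w_{l+1}^2\ge w_l^2/2$, (9) puts $R$ in $[R_1,4R_2]$.

Each step preserves (9). If $R<R_2$, squared norms increase by at least $c_1v_{l+1}^2$, and the new norms are at most $4R_2/w_{l+1}$. If $R\ge R_2$, norms do not increase, and they remain at least $R_2/(2w_{l+1})$.

Each measure depends only on the layers already used. The total failure probability of these steps is at most $C'Le^{-c'N\nu_L^2}=o(1)$, by the width assumption. Pull the successive reweightings back to $\mathcal B$. Almost every input under the final measure satisfies (9) at every layer from $l_1$ on. □

**Theorem A.7.** *Suppose $\beta_a\ge\beta_v$. W.h.p., $\log\Lambda_L\ge cH_L$.*

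*Proof.* Let

$$\mathcal T=\{y\in\mathcal B:\ 1\le w_{l+1}\|y_l\|\le5R_2\text{ for }l_1\le l\le L\}.$$

Fix $y$. Whenever its constraint holds at time $l$, Lemma B.1 gives

$$E[\|y_{l+1}\|^{-s}\mid\text{past}]\le\|y_l\|^{-s}Ee^{-cN\nu_{l+1}^2\|\phi(h_{l+1})\|^2}\le\|y_l\|^{-s}e^{-cN\nu_{l+1}^2}.$$

Therefore

$$P(y\in\mathcal T)\le(5R_2w_{l_1+1}/w_{L+1})^se^{-cN(H_L-H_{l_1})}\le e^{-cNH_L},$$

because $1+\beta_w\log L=o(H_L)$. By Markov's inequality, w.h.p. $\mu_0(\mathcal T)\le e^{-cNH_L}$.

Let $x$ be the input from Theorem A.6, and put $\Lambda^*=\max_{l\le L}\Lambda_l$. Contract $\mathcal B$ toward $x$ by the factor $\lambda=\min(1,1/(2\sigma_w\Lambda^*))$. Every $y$ in the contracted ball satisfies $w_{l+1}\|y_l-x_l\|\le1$, and so belongs to $\mathcal T$. Thus $\lambda^N\le\mu_0(\mathcal T)$, and w.h.p. $\Lambda^*>e^{c_5H_L}$ for some $c_5>0$.

It remains to pass to the last layer. Let $\tau$ be the first layer with $\Lambda_\tau>e^{c_5H_L}$. From a fixed countable dense list of pairs of inputs and unit vectors, take the first $(y,u)$ with $\|J_\tau(y)u\|>e^{c_5H_L}$. This choice uses only the first $\tau$ layers. By Lemma B.1, $\|J_l(y)u\|^{-s}$ is a supermartingale for $l\ge\tau$. Hence $\|J_L(y)u\|\ge\frac12e^{c_5H_L}$, except with probability $2^{-s}$. □

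## B Lemmas

**Lemma B.1.** *Let $N\ge12$, let $P$ be an orthogonal projection of rank $n\ge N-1$, and let $\kappa\ge0$. Then*

$$E\big(\|P(u+\varsigma Z)\|^2+\kappa\big)^{-s/2}\le\big(\|Pu\|^2+\kappa+\varsigma^2/2\big)^{-s/2}.$$

*Proof.* Assume $\tau=\varsigma^2/N>0$, and put $t'=t/(1+2\tau t)\le t$. Then

$$Ee^{-t\|P(u+\varsigma Z)\|^2}=(1+2\tau t)^{-n/2}e^{-t'\|Pu\|^2}.$$

Use $y^{-s/2}=\Gamma(s/2)^{-1}\int_0^\infty t^{s/2-1}e^{-ty}dt$ and change variables. The left side of the lemma is at most

$$\frac1{\Gamma(s/2)}\int_0^{1/(2\tau)}t'^{\,s/2-1}(1-2\tau t')^{(n-s-2)/2}e^{-t'(\|Pu\|^2+\kappa)}dt'.$$

Since $n-s-2\ge N/2$, the middle factor is at most $e^{-t'\varsigma^2/2}$. □

**Lemma B.2.** *Let $(\xi_i,\xi_i')$ be i.i.d. centered Gaussian pairs, and put $\varsigma^2=\min_\kappa\operatorname{Var}(\xi_1'-\kappa\xi_1)$. Then*

$$E\,D(x+\xi,y+\xi')^{-s}\le\big(D(x,y)^2+\varsigma^2\|x\|^2/2\big)^{-s/2}.$$

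*Proof.* For a minimizing $\kappa$, the vector $z=y+\xi'-\kappa(x+\xi)$ is independent of $\xi$, and the area equals $D(x+\xi,z)$. Given $z$, apply Lemma B.1 on $z^\perp$ to bound the conditional expectation by $D(x,z)^{-s}$. Then apply it to $z$ on $x^\perp$. □

**Lemma B.3.** *If $(h,z)$ is centered Gaussian with variances $\sigma^2$ and 1, then $E[\phi'(h)(1+z^2)e^{z^2/4}]\le C/(1+\sigma)$.*

*Proof.* Write $h=\sigma Z_1$ and $z^2\le Z_1^2+Z_2^2$, with $Z_1,Z_2$ independent standard Gaussians. Since $(1+z^2)e^{z^2/4}\le Ce^{z^2/3}$, the expectation is at most $C\int\phi'(\sigma t)e^{-t^2/6}dt$. The function $\phi'$ is bounded and integrable. □

**Lemma B.4.** *Fix $x$ and a unit vector $u$. Let $\Delta$ be $\operatorname{diag}\phi'(W_kx+B_k)$, with a fixed set of $j$ entries overwritten by fixed values in $\{0,1\}$. If $t>0$ and $\lambda=(t+t^2)\nu_k^2\le1/20$, then*

$$E\big[\|u+V_k\Delta W_ku\|^{tN};\ \|W_k\|\le3w_k\big]\le\exp\Big(C\lambda\Big(\frac N{1+w_k\|x\|}+j\Big)\Big).$$

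*Proof.* Given $W_k,B_k$, the vector has law $u+\sqrt\gamma Z$, where $\gamma=v_k^2\|\Delta W_ku\|^2\le9\nu_k^2$. In particular $t\gamma\le1/2$. Using $1+y\le e^y$, its moment is at most

$$(1-t\gamma)^{-N/2}\exp\frac{Nt^2\gamma}{2(1-t\gamma)}\le e^{N(t+t^2)\gamma}=\prod_ie^{\lambda\Delta_{ii}^2z_i^2},$$

where $z_i=(W_ku)_i/w_k$. Drop the indicator, so that the factors are independent. Each has mean at most $1+\lambda E[\Delta_{ii}^2z_i^2e^{z_i^2/4}]$. This is at most $1+C\lambda$ for overwritten entries, and Lemma B.3 handles the others. □

**Lemma B.5.** *For a fixed input with $\|x_0\|\le2$, we have $cp_l\le\|x_l\|^2\le Cp_l$ for all $1\le l\le L$, with probability at least $1-CLe^{-cN}$.*

*Proof.* Given the past and $W_k,B_k$, the increment is $\varsigma_kZ$, where $\varsigma_k^2=a_k^2+v_k^2\|\phi(h_k)\|^2\le p_k-p_{k-1}$. A subgaussian bound and a $\frac12$-net give the upper estimate.

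By Chernoff's bound, outside probability $Le^{-cN}$ we have $\|\phi(h_k)\|^2\ge c\min(1,w_k^2\|x_{k-1}\|^2)$ for all $k$. On that event, for a small enough $c_0$,

$$\|x_{k-1}\|^2\ge c_0p_{k-1}\quad\Longrightarrow\quad\varsigma_k^2\ge4c_0(p_k-p_{k-1}).$$

For large $k$ this follows from $q_k\to\infty$. For the finitely many other $k$ it follows from $a_k>0$.

Let $\mathcal E_l$ be the event that the right-hand inequality holds for all $k\le l$. Apply Lemma B.1 for $k=l,\dots,1$, with $\kappa=2c_0(p_l-p_k)$. It gives $E[\|x_l\|^{-s};\mathcal E_l]\le(2c_0p_l)^{-s/2}$. So, within the Chernoff event, the bound $\|x_l\|^2\ge c_0p_l$ first fails at $l$ with probability at most $2^{-s/2}$. □

**Lemma B.6.** *In the units of Section A.3, let $x,y$ lie in the shell of inner radius $R\ge2$. Let $h,h'$ be their preactivations at one neuron, and put $\theta=\theta(x,y)$ and $d=1+R\theta$. Then:*

*(a) $c\log R/R\le E\psi(h)\phi(h)\le E|\psi(h)|\le C\log R/R$.*

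*(b) $|E\psi(h)\psi(h')|+E\psi(h)^2\psi(h')^2\le C/(Rd)$.*

*(c) For every $\kappa\in\mathbb R$, $P\big(|\phi(h')-\kappa\phi(h)|\ge cR\theta/d\big)\ge cd/R$.*

*Proof.* (a) The density of $h$ is at most $C/R$ everywhere and at least $c/R$ on $[-R,R]$. Moreover $\psi\phi\ge0$, and both $\psi\phi$ and $|\psi|$ are comparable to $1/|t|$ for $|t|\ge1$.

(b) Both terms are at most $C/R$, by Cauchy–Schwarz. The covariance matrix of $(h,h')$ has determinant at least $D(x,y)^2\ge R^4\theta^2$. So the joint density and the integral of the characteristic function are both at most $C/(R^2\theta)$.

The density bound handles the second term, since $\psi\in L^2$. The other bound handles the first term, since $\psi(t)=\int_0^\infty e^{-k}\sin(kt)\,dk$. Taking the smaller of $C/R$ and $C/(R^2\theta)$ proves (b).

(c) Condition on this neuron's coordinates of $Wx$ and $B$. With probability at least $cd/R$, we have $|h|\le d$ and a bias of size at most $1+\sigma_b$. Then $h'=m+\zeta Z_1$, where $|m|\le Cd$ and $\zeta=\|y\|\theta\in[R\theta,2R\theta]$.

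There are two events of conditional probability at least $c$ on which the values of $\phi(h')$ differ by at least $c\min(1,\zeta)$. For $\zeta\le1$, take $\pm Z_1\in[1,2]$. For $\zeta>1$, take $\pm h'\ge1$. On one of the two, $\phi(h')$ is at least half this gap away from $\kappa\phi(h)$. □

The last lemma is a form of the quadratic replica coupling of Guerra and Toninelli (2002).

**Lemma B.7.** *Let $Y$ be a field that is linear in finitely many standard Gaussians, with bounded covariance $\Sigma$. For a probability measure $\mu$, put $\mathcal Z=\int e^{Y(x)-\Sigma(x,x)/2}d\mu(x)$. Then for $u>0$,*

$$P\Big(\log\mathcal Z\le-\tfrac12\log\iint e^{2\Sigma}d\mu\,d\mu-u\Big)\le\exp\Big(-\frac{u^2}{2\sup_x\Sigma(x,x)}\Big).$$

*Proof.* For $t\in[0,1]$, put $f_t(x)=e^{\sqrt tY(x)-t\Sigma(x,x)/2}$ and $\varphi(t)=E\log\int f_t\,d\mu$. Let $\mu_t$ be $f_t\mu$, normalized. Gaussian integration by parts gives $-2\varphi'(t)=E\iint\Sigma\,d\mu_t\,d\mu_t$. Applying Jensen's inequality twice,

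$$-2(2-t)\varphi'(t)\le E\log\iint e^{(2-t)\Sigma}d\mu_t\,d\mu_t\le\log\iint e^{2\Sigma}d\mu\,d\mu-2\varphi(t)=:y(t).$$

Thus $(2-t)y(t)$ is nonincreasing, which gives $E\log\mathcal Z\ge-y(0)/2$. Finally, $\log\mathcal Z$ is a Lipschitz function of the underlying Gaussians, with squared constant at most $\sup_x\Sigma(x,x)$. Gaussian concentration completes the proof. □
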